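\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TCB}{T_{\mathrm{CB}}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
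\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditional simulation with arbitrary priors:\\
Estimating conditional Brenier maps without regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Brenier maps can be estimated by solving an optimal transport problem in which the variables to be simulated carry a small weight $t$. \citet{BPB} proved a rate of $n^{-2/3}$ for a plug-in estimator of this kind when the joint law is Gaussian. We give rates assuming only exponential tails and finite Fisher information in the observation. The prior is otherwise arbitrary, and the map may be discontinuous. Let $d_1$ and $d_2$ be the dimensions of the observation and the parameter, and let $m=\max(d_2,2)$. Up to logarithms, the entropic estimator of \citet{BPB} has $L^1$ and squared $L^2$ risk at most $n^{-1/(2d_1+m)}$. A smoothed plug-in estimator attains $n^{-1/(d_1+m)}$, which is minimax for $d_2\le2$. Under Gaussian observation noise, a mixture plug-in estimator attains $n^{-1/\max(d_2,4)}$, which is minimax in $L^1$ for $d_2\ge4$. The main tool bounds the bias of the rescaled cost by the information lost when noise of order $\sqrt t$ is added to the observation. In the Gaussian case, we improve $n^{-2/3}$ to the optimal $n^{-1}$ for the same estimator.
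\end{abstract}

\section{Introduction}
Let $Y=(Y_1,Y_2)\sim\mu$ consist of an observation $Y_1\in\R^{d_1}$ and a parameter $Y_2\in\R^{d_2}$. From $n$ independent copies of $Y$, we wish to simulate the posterior $\mu_{x_1}$, the law of $Y_2$ given $Y_1=x_1$. Priors used in practice are often irregular. They may have atoms, mix discrete and continuous coordinates, or live on several disjoint pieces. The posteriors inherit these features.

\paragraph{Conditional Brenier maps.}
Let $\gamma=\cN(0,I_{d_2})$ and let $\mu_1$ be the law of $Y_1$. As in the experiments of \citet{BPB}, we use the source $\rho=\mu_1\otimes\gamma$. The conditional Brenier map is then
\[
\TCB(x_1,x_2)=(x_1,S(x_1,x_2)),
\]
where $S(x_1,\cdot)$ is the Brenier map from $\gamma$ to $\mu_{x_1}$. Only the block $S$ is unknown. By an argument of \citet{CGS}, $\TCB$ is the limit as $t\to0$ of the optimal maps $T_t$ from $\rho$ to $\mu$ for the cost
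\[
c_t(x,y)=\tfrac12|x_1-y_1|^2+\tfrac t2|x_2-y_2|^2 .
\]

\paragraph{Estimation with the rescaled cost.}
\citet{BPB} proposed to estimate $T_t$ for small $t$, in particular with Sinkhorn's algorithm. Their main theorem treats Gaussian measures: the plug-in estimator with $t\asymp n^{-1/3}$ has squared $L^2$ risk $O(n^{-2/3})$. They left non-Gaussian measures open, and did not bound the sampling error of the entropic estimator. For a different estimator, \citet{PMK} have since found minimax rates when the maps $S(x_1,\cdot)$ are uniformly bi-Lipschitz. This hypothesis excludes the priors described above.

\subsection*{Main contributions}
We give risk bounds that place no regularity assumption on the map (Theorem~\ref{thm:main}). Subject to a tail condition, they hold for every prior and every simulator observed through Gaussian noise. They cover the entropic estimator, evaluated out of sample, and two plug-in estimators. Each plug-in estimator is minimax optimal up to logarithms in a range of dimensions (Theorem~\ref{thm:lower}).

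The proofs rest on an inequality for the approximation error (Theorem~\ref{thm:info}). If $|Y_2|\le1$, it gives
\[
\|T_t^2-S\|_{L^1(\rho)}\le C\,d_2^{1/4}\sqrt{I\bigl(Y_1;Y_2\mid Y_1+2\sqrt t\,Z\bigr)},
\]
where $T_t^2$ is the second block of $T_t$, $Z$ is an independent standard Gaussian vector, $I$ is conditional mutual information, and $C$ is universal. Under finite Fisher information the right side is $O(\sqrt t)$, and this order is sharp.

We also return to the Gaussian theorem of \citet{BPB}. The factor $t^{-1}$ in their statistical error can be removed, which gives the rate $n^{-1}$ (Theorem~\ref{thm:gauss}).

\subsubsection*{Notation}
Set $d=d_1+d_2$, $m=\max(d_2,2)$ and $L=(\log n)^2$, and let $\Gamma=[-L,L]^{d_1}$. The closed centered ball of radius $R$ in $\R^{d_2}$ is $B_R$, and $\Pi(\rho,\mu)$ is the set of couplings. We write $k_h$ for the density of $\cN(0,h^2I_{d_1})$. The Hellinger distance is normalized by $H^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$, so that $H^2\le\mathrm{KL}$. We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le C(\log n)^Cb$, where $C$ depends only on the dimensions and on the constants in the assumptions.

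\section{Background}
\subsection{Optimal transport from a Gaussian}
For $\nu\in\cP_2(\R^{d_2})$, define the maximal correlation
\[
M(\nu)=\max\{\E\ip{\xi}{V}:\xi\sim\gamma,\ V\sim\nu\}.
\]
It is concave in $\nu$, and $|M(\nu)-M(\nu')|\le\sqrt{d_2}\,W_2(\nu,\nu')$. For $\nu\in\cP(B_R)$, Brenier's theorem gives a unique convex $\phi_\nu$ with $(\nabla\phi_\nu)_\sharp\gamma=\nu$ and $\int\phi_\nu\dd\gamma=0$. This function is $R$-Lipschitz, and
\[
M(\nu)=\int\ip{x}{\nabla\phi_\nu(x)}\dd\gamma(x)=\int\phi_\nu^*\dd\nu .
\]
By uniqueness and the Arzel\`a--Ascoli theorem, $\nu\mapsto\phi_\nu\in L^2(\gamma)$ is continuous for weak convergence in $\cP(B_R)$. We write
\[
D_\nu(x,y)=\phi_\nu(x)+\phi_\nu^*(y)-\ip xy\ge0 .
\]

The \emph{excess} of $\pi\in\Pi(\rho,\mu)$ compares its cost with that of $\TCB$. With $(X,Y)\sim\pi$, it is
\begin{equation}\label{eq:excess}
\begin{split}
\cE_t(\pi)&=t^{-1}\bigl(\E c_t(X,Y)-\E c_t(X,\TCB(X))\bigr)\\
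&=\tfrac1{2t}\E|X_1-Y_1|^2+\E M(\mu_{Y_1})-\E\ip{X_2}{Y_2}.
\end{split}
\end{equation}
A $c_t$-optimal plan has nonpositive excess.

\subsection{Information lost to noise}
Let $W=Y_1+hZ$, with $Z$ standard Gaussian and independent of $Y$. Let $\mu^h$ be the law of $(W,Y_2)$ and $\nu_w$ the law of $Y_2$ given $W=w$. The information about $Y_2$ that the noise destroys is
\[
\iota(h)=I(Y_1;Y_2\mid W)=\E\,\kl{\mu_{Y_1}}{\nu_W}.
\]
If $Y_1$ given $Y_2=y_2$ has a density $p(\cdot|y_2)$ whose square root lies in $W^{1,2}$, set
\[
J(\mu)=\E\,|\nabla_{y_1}\log p(Y_1|Y_2)|^2 ,
\]
and otherwise set $J(\mu)=\infty$. This definition takes no derivative in $y_2$ and needs no density for the prior.

Fisher information is convex. Hence $J(\mu^h)\le J(\mu)$, and $J$ does not increase when $Y_2$ is replaced by a function of $Y_2$. If $J(\mu)<\infty$, then $\mu_1$ has a density $p$ with $\|\nabla p\|_{L^1}\le\sqrt{J(\mu)}$.

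\begin{lemma}\label{lem:fisher}
For $h>0$, we have $\iota(h)\le h^2J(\mu)/2$ and $H^2(\mu^h,\mu)\le h^2J(\mu)/4$.
\end{lemma}

\section{Three estimators based on the rescaled cost}
Let $Y^1,\dots,Y^n$ be i.i.d.\ from $\mu$.

\subsection{Approach 1: The entropic estimator}
Draw $\xi^1,\dots,\xi^n$ i.i.d.\ from $\gamma$, independently of the data. The points $X^i=(Y^i_1,\xi^i)$ are then i.i.d.\ from $\rho$. Let $\rho_n$ and $\mu_n$ be the two empirical measures. Let $\wh\pi$ minimize $\int c_t\dd\pi+\eps\,\kl{\pi}{\rho_n\otimes\mu_n}$ over $\Pi(\rho_n,\mu_n)$, and let $\wh g\in\R^n$ be the dual potential on the target points. Following \citet{BPB} and \citet{PNW}, set
\[
\wh T_{\eps,t}(x)=\frac{\sum_iY^i\,e^{(\wh g_i-c_t(x,Y^i))/\eps}}{\sum_ie^{(\wh g_i-c_t(x,Y^i))/\eps}} .
\]
We write $\wh S_{\eps,t}$ for its second block.

\subsection{Approach 2: The smoothed plug-in estimator}
Given an estimate $\wh\mu$ of $\mu$, the \emph{plug-in estimator} is the second block of the $c_t$-optimal map from $\wh\mu_1\otimes\gamma$ to $\wh\mu$. We denote by $\wh S^{\rm ker}_{h,t}$ the plug-in estimator for
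\[
\wh\mu=\frac1n\sum_{i=1}^n\cN(Y^i_1,h^2I)\otimes\delta_{Y^i_2}.
\]

\subsection{Approach 3: The mixture plug-in estimator}
If the observations are known to contain Gaussian noise of level $\sigma$, we can fit a model that contains the same noise. For a law $\mu$ whose first marginal has density $p$, write $\mu[x]=p(x)\mu_x$. We estimate this measure by the signed measure
\[
\widetilde\mu[x]=\frac1n\sum_{i=1}^n\mathsf s(x-Y^i_1)\,\delta_{Y^i_2},\qquad \mathsf s(z)=\prod_{j=1}^{d_1}\frac{\sin(Lz_j)}{\pi z_j}.
\]
Let $\cF$ be the class of convex $1$-Lipschitz functions on $\R^{d_2}$ with $|f(0)|\le1$, and put
\[
\|\nu\|_\cF=\sup_{f\in\cF}\Bigl|\int f\dd\nu\Bigr|,\qquad \mathsf d(\mu,\mu')=\int_\Gamma\|\mu[x]-\mu'[x]\|_\cF\dd x .
\]
Consider the finite mixtures $\sum_ja_j\,\cN(u_j,\sigma^2I)\otimes\delta_{v_j}$ with rational $a_j,u_j,v_j$ and $|v_j|\le L$. Choose $\wh\mu$ among them to minimize $\mathsf d(\cdot,\widetilde\mu)$ to within $1/n$, and let $\wh S^{\rm mix}_t$ be the plug-in estimator. We make no claim about the cost of computing this fit.

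\section{Theory for conditional simulation: Arbitrary priors}\label{sec:theory}
We measure the error of an estimator by
\[
\cR(\wh S)=\E\|\wh S-S\|_{L^1(\rho)}+\E\|\wh S-S\|^2_{L^2(\rho)} .
\]
The second term is the risk of \citet{BPB} for the map $x\mapsto(x_1,\wh S(x))$. The first bounds the average $W_1$ distance between the simulated and true posteriors. The proofs are in the appendices. We use two assumptions.
\begin{description}
\item[(F)] $J(\mu)\le K$ and $\E e^{|Y|/K}\le2$.
\item[(N)] $\E e^{|Y|/K}\le2$, and $Y_1=U+\sigma Z$ with $Z$ standard Gaussian and independent of $(U,Y_2)$.
\end{description}
In \textbf{(N)}, the variable $U$ may be the output of any deterministic or stochastic simulator run at $Y_2$. By convexity, \textbf{(N)} gives $J(\mu)\le d_1/\sigma^2$, so it implies \textbf{(F)} with a larger $K$. Every nondegenerate Gaussian law satisfies both assumptions.

\begin{theorem}[Main result]\label{thm:main}
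Let $n\ge3$ and $t,h,\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] Under \textbf{(F)},
\[
\cR(\wh S_{\eps,t})\lessapprox\sqrt t+\sqrt{\eps/t}+(nt^{d_1/2})^{-1/(d_1+m)} .
\]
For $t\asymp n^{-2/(2d_1+m)}$ and $\eps\le t^2$, this gives $\cR(\wh S_{\eps,t})\lessapprox n^{-1/(2d_1+m)}$.
\item[(b)] Under \textbf{(F)},
\[
\cR(\wh S^{\rm ker}_{h,t})\lessapprox\sqrt t+h+(nh^{d_1})^{-1/m}.
\]
For $h\asymp n^{-1/(d_1+m)}$ and $t\le h^2$, this gives $\cR(\wh S^{\rm ker}_{h,t})\lessapprox n^{-1/(d_1+m)}$.
\item[(c)] Under \textbf{(N)},
\[
\cR(\wh S^{\rm mix}_t)\lessapprox\sqrt t+n^{-1/\max(d_2,4)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:indep}
Part (a) shows that the rule $\eps\asymp t^2$, which \citet{BPB} derived from Gaussian formulas, gives a convergent estimator throughout \textbf{(F)}. If the source sample is drawn independently of the data, as in their experiments, the bound gains a term $t^{-1/2}n^{-1/\max(d_1,4)}$. The final rate is unchanged when $2d_1+m\ge8$, and in particular when $d_1\ge3$.
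\end{remark}

\subsection{The approximation error}
The next theorem says that every coupling of small excess is close to the graph of $\TCB$.

\begin{theorem}[Information inequality]\label{thm:info}
Let $\mu\in\cP_2(\R^d)$ satisfy $|Y_2|\le R$ almost surely. Let $t>0$ and $(X,Y)\sim\pi\in\Pi(\rho,\mu)$, and put
\[
\eta=\iota(2\sqrt{Rt})+R^{-1}\max(\cE_t(\pi),0).
\]
Then, for a universal constant $C$,
\[
\E|Y_1-X_1|^2\le CRt\,\eta,\qquad \E|Y_2-S(X)|\le CR\,d_2^{1/4}\sqrt\eta .
\]
In particular, if $J=J(\mu)<\infty$,
\[
\|T_t-\TCB\|^2_{L^2(\rho)}\le CR^2\bigl(t^2J+d_2^{1/4}\sqrt{RtJ}\bigr).
\]
\end{theorem}

Its proof uses the following dimension-free comparison between transport and information.

\begin{prop}\label{prop:concave}
For any random element $\boldsymbol\nu$ of $\cP(B_R)$, and any $\nu,\nu'\in\cP(B_R)$,
\begin{align}
M(\E\boldsymbol\nu)-\E M(\boldsymbol\nu)&\le2R\,\E\,\kl{\boldsymbol\nu}{\E\boldsymbol\nu},\label{eq:mix}\\
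\|\phi_\nu-\phi_{\nu'}\|_{L^2(\gamma)}&\le2\pi R\,H(\nu,\nu').\label{eq:pot}
\end{align}
\end{prop}

\subsection{The statistical error}
The expectation of an empirical plan is a coupling of the population measures, so Theorem~\ref{thm:info} applies to it. To bound its excess, we need one good competitor. We build it from a matching of Gaussian samples whose \emph{mean} displacement is of order $N^{-2/m}$, although typical displacements are of order $N^{-1/m}$.

\begin{prop}\label{prop:match}
Let $\xi^1,\dots,\xi^N,\zeta^1,\dots,\zeta^N$ be i.i.d.\ from $\gamma$. There is a permutation $\alpha$, depending on these points and on independent randomness, such that for every $i$,
\[
\E\bigl|\E[\zeta^i-\xi^{\alpha(i)}\mid\zeta^i]\bigr|\le\beta(N):=C_mN^{-2/m}\log^3(eN).
\]
Consequently, the empirical measure $\nu_N$ of $N$ samples from any $\nu\in\cP(B_R)$ satisfies $\E M(\nu_N)\ge M(\nu)-R\beta(N)$.
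\end{prop}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $K$ be sufficiently large in terms of the dimensions and $\sigma$. The infima below are over all estimators.
\begin{enumerate}
\item[(a)] For $q\in\{1,2\}$, we have $\inf_{\wh S}\sup_{\mathbf{(F)}}\E\|\wh S-S\|^q_{L^q(\rho)}\gtrsim n^{-1/(d_1+2)}$.
\item[(b)] For every small $t$, some $\mu$ satisfying \textbf{(F)} and $|Y_2|\le1$ has $\|T_t^2-S\|_{L^1(\rho)}=\|T_t^2-S\|^2_{L^2(\rho)}\gtrsim\sqrt t$.
\item[(c)] For $d_2\ge3$, we have $\inf_{\wh S}\sup_{\mathbf{(N)}}\E\|\wh S-S\|_{L^1(\rho)}\gtrsim n^{-1/d_2}$.
\end{enumerate}
\end{theorem}

Thus, up to logarithms, Approach 2 is minimax in both losses when $d_2\le2$, and Approach 3 is minimax in $L^1$ when $d_2\ge4$. Both statements hold for every $d_1$. Parts (a) and (b) also show that neither the rate $n^{-2/3}$ nor the bias $t^2$ of the Gaussian case extends to \textbf{(F)}.

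\subsection{The Gaussian case}
Here we use the exact setting of \citet{BPB}: $\rho=\cN(0,I_d)$ and $\mu=\cN(a,\Sigma)$ with $\Sigma\succ0$. Let $Q_t=\mathrm{diag}(I_{d_1},tI_{d_2})$. They show that
\[
T_t(x)=a+Q_t^{-1}(Q_t\Sigma Q_t)^{1/2}x,\qquad\TCB(x)=a+\mathsf Lx,
\]
where $\mathsf L\mathsf L^\top=\Sigma$ and $\mathsf L$ is block lower triangular with symmetric positive definite diagonal blocks. Their estimator $\wh T_t$ replaces $a$ and $\Sigma$ by the empirical mean and covariance.

\begin{theorem}\label{thm:gauss}
For all $n>d$ and $t>0$,
\[
\E\|\wh T_t-T_t\|^2_{L^2(\rho)}\le\|\Sigma\|_{\rm op}\frac{d(d+5)}{2(n-d)} .
\]
Hence, for large $n$ and all $t\le n^{-1/2}$, we have $\E\|\wh T_t-\TCB\|_{L^2(\rho)}^2\le C_\Sigma\,n^{-1}$.
\end{theorem}

This order is optimal, since estimating $a$ alone costs $\tr(\Sigma)/n$.

\section{Related work}
\paragraph{The rescaled cost.}
The limit theorem of \citet{CGS}, and its versions in \citet{HHT} and \citet{CHSW}, are qualitative. \citet{Bon} proved that the maps depend smoothly on $t$ for smooth data on the torus. We know of no earlier rate for $T_t$, or for its entropic estimator, that allows discontinuous maps and singular posteriors.

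\paragraph{Estimation of transport maps.}
The closest statistical result is that of \citet{PMK}. For a uniform source, bi-Lipschitz maps and $W_2$-Lipschitz conditionals, they obtain the minimax squared $L^2$ rate $n^{-2/(d_1+m)}$, with a logarithm when $d_2=2$. Theorem~\ref{thm:main}(b) reaches the corresponding $L^1$ accuracy with no hypothesis on the map. Neither class contains the other, since they allow singular $\mu_1$. \citet{KW} improved the bounds of \citet{PNW} for unconditional entropic maps, again under bi-Lipschitz assumptions. Kernel-weighted conditional transport, the case $t=0$ of Approach 2, appears in \citet{dBGH}. Approach 3 borrows two known devices: sinc kernels for Gaussian mixtures \citep{Kim}, and empirical processes indexed by convex functions \citep{CRLVP}.

\paragraph{Stability.}
Proposition~\ref{prop:concave} is a Gaussian relative of the variance inequalities of \citet{DM}, and its proof regularizes the dual problem as in \citet{Del}. Sharp $W_2$ stability was recently established by \citet{OAI}, \citet{LM}, \citet{RuanB} and \citet{WW}. Those results concern a fixed cost. Bounds that turn near-optimality of a plan into closeness to the map, like Lemma~\ref{lem:gap}, appear in \citet{LN} and \citet{RuanA}. Lemma~\ref{lem:out} uses the fact that convex gradients oscillate little on average, which is also central to \citet{CDM}. Inequality \eqref{eq:tal} is a matrix form of the generalized Talagrand inequality of \citet{Kol}.

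\section{Conclusion}
Estimators built on the rescaled cost converge at polynomial rates without any regularity of the prior or the map. Smoothness of the likelihood in the observation is enough. We do not know whether the exponent in Theorem~\ref{thm:main}(a) is sharp for the entropic estimator. We also have not determined the minimax rate under \textbf{(F)} for $d_2\ge3$, nor under \textbf{(N)} for $d_2\le3$ or for the squared $L^2$ loss alone.

\appendix
\section{Proofs of the results}
We use the Gaussian Poincar\'e and logarithmic Sobolev inequalities and the Gaussian Bochner identity \citep{BGL}. Three auxiliary lemmas are proved in Appendix~\ref{app:aux}.

\subsection{The approximation error}
\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Given $(W,Y_2)$, the law of $Y_1$ has density proportional to $p(\cdot|Y_2)$ with respect to $\cN(W,h^2I)$. The variational characterization of mutual information and the logarithmic Sobolev inequality give
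\[
\iota(h)\le\E\,\kl{\mathrm{Law}(Y_1|W,Y_2)}{\cN(W,h^2I)}\le\tfrac{h^2}2J(\mu).
\]
For the second claim, let $g=\sqrt{p(\cdot|y_2)}$, so that $\|g(\cdot-z)-g\|_{L^2}^2\le\|\ip z{\nabla g}\|_{L^2}^2$. Average over $z=hZ$ and $y_2$, and use the convexity of $H^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
\emph{Step 1: a variance inequality.} Fix distinct $y_1,\dots,y_k\in B_R$ and $\tau>0$. For $\theta\in\R^k$, put
\[
\phi^\theta(x)=\tau\log\sum_je^{(\ip x{y_j}+\theta_j)/\tau},\qquad F(\theta)=\int\phi^\theta\dd\gamma .
\]
Let $\xi\sim\gamma$. Given $\xi$, draw an index $\mathsf j$ with probabilities proportional to the summands at $x=\xi$. Then $\nabla F(\theta)$ is the law of $\mathsf j$. For $v\in\R^k$, set
\[
f(x)=\E[v_{\mathsf j}\mid\xi=x],\qquad V=\Var_\gamma f,\qquad q=v^\top\nabla^2F(\theta)v=\tau^{-1}\E\Var(v_{\mathsf j}\mid\xi).
\]
Differentiation gives $\nabla f=\tau^{-1}\Cov(v_{\mathsf j},y_{\mathsf j}\mid\xi=x)$ and $\nabla^2\phi^\theta=\tau^{-1}\Cov(y_{\mathsf j}\mid\xi=x)$.

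Let $\cL=\Delta-x\cdot\nabla$, with semigroup $P_s$, and let $w=\int_0^\infty P_s(f-\int f\dd\gamma)\dd s$. This function is smooth, has bounded first and second derivatives, and solves $-\cL w=f-\int f\dd\gamma$. With norms taken in $L^2(\gamma)$, Bochner's identity reads $\|\nabla w\|^2+\|\nabla^2w\|^2=\|\cL w\|^2=V$. By Cauchy--Schwarz,
\[
V^2=\Bigl(\int\ip{\nabla f}{\nabla w}\dd\gamma\Bigr)^2\le q\int\ip{\nabla^2\phi^\theta\,\nabla w}{\nabla w}\dd\gamma .
\]
Integrate by parts and use $|\nabla\phi^\theta|\le R$. The last integral equals
\[
-\int\ip{\nabla\phi^\theta}{\nabla w}\cL w\dd\gamma-\int\ip{\nabla\phi^\theta}{\nabla^2w\,\nabla w}\dd\gamma\le2RV .
\]
Hence $V\le2Rq$. With $\lambda=2R+\tau$, we obtain
\begin{equation}\label{eq:var}
\Var(v_{\mathsf j})=V+\tau q\le\lambda q .
\end{equation}

\emph{Step 2: varying the weights.} For a probability vector $p$ with positive entries, let $M_\tau(p)=\min_\theta\{F(\theta)-\ip\theta p\}$. On $\mathbf 1^\perp$ the objective has positive definite Hessian, and it is at least $(\min_jp_j)(\max_j\theta_j-\min_j\theta_j)$. It therefore has a unique minimizer $\theta(p)\in\mathbf 1^\perp$. This minimizer is smooth in $p$ and satisfies $\nabla F(\theta(p))=p$.

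Along $p_s=(1-s)p+sp'$, take $v=\frac{\mathrm d}{\mathrm ds}\theta(p_s)$, and put $\chi_s^2=\sum_j(p_j'-p_j)^2/p_{s,j}$. Then $\nabla^2F\,v=p'-p$, and by \eqref{eq:var},
\[
-\frac{\mathrm d^2}{\mathrm ds^2}M_\tau(p_s)=q=\ip v{p'-p}\le\chi_s\sqrt{\Var(v_{\mathsf j})}\le\chi_s\sqrt{\lambda q}.
\]
So $q\le\lambda\chi_s^2$ and $V\le\lambda^2\chi_s^2$. The first bound says that $M_\tau(p)+\lambda\sum_jp_j\log p_j$ is convex.

Next, $(\sqrt{p_j}+\sqrt{p'_j})^2\le p_{s,j}/(s(1-s))$, so $\chi_s\le H(p,p')/\sqrt{s(1-s)}$. Since $\partial_s\phi^{\theta(p_s)}=f$, the second bound gives
\[
\Var_\gamma\bigl(\phi^{\theta(p')}-\phi^{\theta(p)}\bigr)^{1/2}\le\lambda\int_0^1\chi_s\dd s\le\pi\lambda H(p,p').
\]

\emph{Step 3: limits.} The function $\phi^\theta$ is within $\tau\log k$ of $\max_j(\ip\cdot{y_j}+\theta_j)$. Let $\nu=\sum_jp_j\delta_{y_j}$ and $\tau\to0$. By Kantorovich duality, $M_\tau(p)\to M(\nu)$. The vectors $\theta(p)$ stay bounded and their limit points solve the unregularized dual problem, so the centered functions $\phi^{\theta(p)}$ tend to $\phi_\nu$.

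Thus $M+2R\sum_jp_j\log p_j$ is convex and \eqref{eq:pot} holds on the open simplex, and by continuity on the closed simplex. Jensen's inequality gives \eqref{eq:mix} for measures on a common finite set.

For general measures, push forward by a map that rounds $B_R$ to a finite net. This does not increase $\mathrm{KL}$ or $H$, and it commutes with mixtures. Let the mesh tend to zero and use the continuity of $M(\nu)$ and $\phi_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Put $h=2\sqrt{Rt}$, and assume that $\iota=\iota(h)$ is finite. With $Z$ independent of $(X,Y)$, let
\[
W=Y_1+hZ,\qquad W'=X_1+hZ .
\]
The pair $(X_1,W')$ has the law of $(Y_1,W)$ and is independent of $X_2$. Moreover,
\[
\kappa:=\kl{\mathrm{Law}(X,Y,W)}{\mathrm{Law}(X,Y,W')}=\frac{\E|X_1-Y_1|^2}{2h^2}.
\]
The first term in the second line of \eqref{eq:excess} equals $4R\kappa$.

\emph{Step 1: the duality gap.} We have $\E\phi_{\nu_W}^*(Y_2)=\E M(\nu_W)$. Since $\nu_W=\E[\mu_{Y_1}\mid W]$, inequality \eqref{eq:mix} gives $\E M(\nu_W)\le\E M(\mu_{Y_1})+2R\iota$. Therefore
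\begin{equation}\label{eq:gap1}
\E D_{\nu_W}(X_2,Y_2)+4R\kappa\le\cE_t(\pi)+2R\iota+\E\phi_{\nu_W}(X_2).
\end{equation}
Let $u(x,w)=(\phi_{\nu_w}(x_2)-\phi_{\mu_{x_1}}(x_2))/(2R)$. As a function of $x_2$, it is $1$-Lipschitz and centered under $\gamma$. By \eqref{eq:pot}, its second moment is at most $\pi^2\kl{\mu_{x_1}}{\nu_w}$. Lemma~\ref{lem:exp}, applied conditionally on $(X_1,W')$, gives $\E e^{u(X,W')}\le1+13\pi^2\iota$. Because $\E\phi_{\mu_{X_1}}(X_2)=0$, the Donsker--Varadhan inequality yields
\[
\E\phi_{\nu_W}(X_2)=2R\,\E u(X,W)\le2R(\kappa+13\pi^2\iota).
\]
Inserting this in \eqref{eq:gap1}, we find
\begin{equation}\label{eq:gap2}
\E D_{\nu_W}(X_2,Y_2)+2R\kappa\le CR\eta .
\end{equation}
Since $\E|X_1-Y_1|^2=8Rt\kappa$, the first claim follows.

\emph{Step 2: from the gap to the map.} Replace the joint law of $W$ and $W'$, given $(X,Y)$, by a maximal coupling. This preserves the laws of $(X,Y,W)$ and $(X,Y,W')$. By Pinsker's inequality, $\PP(W\ne W')\le\sqrt{\kappa/2}$.

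Let $V=Y_2$ if $W=W'$, and let $V=\nabla\phi_{\nu_{W'}}(X_2)$ otherwise. Then $D_{\nu_{W'}}(X_2,V)\le D_{\nu_W}(X_2,Y_2)$ and $\E|V-Y_2|\le2R\sqrt{\kappa/2}$. Given $W'$, the law of $X_2$ is $\gamma$. Applying Lemma~\ref{lem:gap} conditionally on $W'$, and then Jensen's inequality and \eqref{eq:gap2}, we get
\[
\E|Y_2-\nabla\phi_{\nu_{W'}}(X_2)|\le CR\,d_2^{1/4}\sqrt\eta .
\]
The law of $(X,W')$ does not depend on $\pi$. The same bound for the plan induced by $\TCB$, whose excess is zero, therefore reads
\[
\E|S(X)-\nabla\phi_{\nu_{W'}}(X_2)|\le CR\,d_2^{1/4}\sqrt\iota .
\]
The triangle inequality proves the second claim.

For the optimal plan, $\eta=\iota\le2RtJ$ by Lemma~\ref{lem:fisher}. The last claim follows because $|Y_2-S(X)|\le2R$.
\end{proof}

\subsection{The statistical error}
\begin{proof}[Proof of Proposition~\ref{prop:match}]
If $d_2=1$, append an independent Gaussian coordinate to each point. We may thus assume $d_2=m\ge2$. The idea is to match the points on the sphere $\mathbb S^m$, where symmetry cancels the first-order displacement.

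\emph{Step 1: a map from the sphere.} Write points of $\mathbb S^m$ as $(\cos\theta,\omega\sin\theta)$, with $\theta\in(0,\pi)$ and $\omega\in\mathbb S^{m-1}$. Define $r(\theta)$ by requiring that $\PP(|\xi|>r(\theta))$ equal the normalized volume of a cap of radius $\theta$. The map $\Theta=r(\theta)\omega$ is a bijection up to null sets, and it sends the uniform measure to $\gamma$. Differentiating the definition of $r$ gives
\[
r'=-c_m\,r^{1-m}e^{r^2/2}\sin^{m-1}\theta,\qquad\frac{r''}{r'}=(m-1)\cot\theta+\Bigl(r-\frac{m-1}r\Bigr)r' .
\]
As $\theta\to0$, we have $\theta^m\asymp r^{m-2}e^{-r^2/2}$. Hence $r\lesssim\sqrt{\log(1/\theta)}$, $|r'|\asymp1/(r\theta)$ and $|r''|\lesssim\theta^{-2}$. As $\theta\to\pi$, we have $r\asymp\pi-\theta$, $|r'|\asymp1$ and $|r''|\lesssim(\pi-\theta)^{-1}$.

The Riemannian Hessian satisfies $|\nabla^2\Theta|\lesssim|r''|+|r'|/\sin\theta+r/\sin^2\theta$. It is therefore $O(\theta^{-2}\sqrt{\log(1/\theta)})$ near $\theta=0$ and $O((\pi-\theta)^{-1})$ near $\theta=\pi$. Let $\Theta_N=\chi(N\theta)\Theta$, where $\chi$ is smooth, vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. The volume element is proportional to $\sin^{m-1}\theta\le\sin\theta$, so
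\begin{equation}\label{eq:theta}
\|\Theta-\Theta_N\|_{L^1}\lesssim N^{-2}\sqrt{\log(eN)},\qquad\|\nabla^2\Theta_N\|_{L^1}\lesssim\log^{3/2}(eN).
\end{equation}

\emph{Step 2: the matching.} Pull both samples back by $\Theta$. Let $\alpha$ be the optimal matching for the squared geodesic distance, with ties broken uniformly at random. Let $U,U'$ be the preimages of $\zeta^i,\xi^{\alpha(i)}$, and let $\delta$ be their distance. For $N$ uniform points on a compact connected manifold of dimension $m$, the expected squared $W_2$ distance to the uniform measure is $O(N^{-1}\log(eN))$ if $m=2$ and $O(N^{-2/m})$ if $m\ge3$ \citep{AST,Borda}. By exchangeability, $\E\delta^2\lesssim N^{-2/m}\log(eN)$.

The law of $(U,U')$ is invariant under $O(m+1)$. It is therefore the law of $(g(0),g(\delta))$, and also of $(g(0),g(-\delta))$, where $g$ is a uniformly random unit-speed geodesic independent of $\delta$. Each $g(s)$ is uniform, and $g$ almost surely avoids the poles. By Taylor's formula,
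\begin{align*}
\E\bigl|\E[\Theta_N(U')-\Theta_N(U)\mid U]\bigr|
&\le\tfrac12\E\bigl|\Theta_N(g(\delta))+\Theta_N(g(-\delta))-2\Theta_N(g(0))\bigr|\\
&\le\tfrac12\E\int_{-\delta}^\delta(\delta-|s|)\,|\nabla^2\Theta_N(g(s))|\dd s\\
&=\tfrac12\,\E\delta^2\,\|\nabla^2\Theta_N\|_{L^1}.
\end{align*}
Replacing $\Theta_N$ by $\Theta$ costs at most $2\|\Theta-\Theta_N\|_{L^1}$. With \eqref{eq:theta}, this proves the first claim.

For the second claim, realize the sample from $\nu$ as $(\nabla\phi_\nu(\zeta^i))_i$. Given $(\zeta^i)_i$, the conditional expectation of $\frac1N\sum_i\delta_{(\xi^{\alpha(i)},\nabla\phi_\nu(\zeta^i))}$ couples $\gamma$ and $\nu_N$. Hence
\[
M(\nu)-\E M(\nu_N)\le\frac1N\sum_i\E\ip{\zeta^i-\xi^{\alpha(i)}}{\nabla\phi_\nu(\zeta^i)}\le R\beta(N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All three estimators are bounded by $\max(L,\max_i|Y_2^i|)$, so we may take $n$ large. Call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$, uniformly under the assumptions. Each bound in the theorem is at least $n^{-1/2}$, so negligible terms can be dropped.

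\medskip\noindent\emph{Reduction to bounded parameters.}
Let $f$ be the projection onto $B_L$. Let $\mu'$ be the law of $(Y_1,f(Y_2))$, and let $S'$ be the second block of its conditional Brenier map. The law $\mu'$ satisfies the same assumptions as $\mu$, and $b=\|Y_2-f(Y_2)\|_{L^2}$ is negligible.

The map $x\mapsto(x_1,f(S(x)))$ induces a coupling of $\rho$ and $\mu'$. By \eqref{eq:excess}, its excess is at most $2\sqrt{d_2}\,b$ for every value of the weight. Apply Theorem~\ref{thm:info} and let the weight tend to zero. This shows that $\|f\circ S-S'\|_{L^1(\rho)}$ is negligible, and hence so is $\|S-S'\|_{L^2(\rho)}$.

The samples from $\mu$ and $\mu'$ coincide outside an event of negligible probability. By Cauchy--Schwarz, this event contributes negligibly to the risk. We may therefore assume that $|Y_2|\le L$. Then $|\wh S-S|\le2L$, and it suffices to bound the $L^1$ risk.

\medskip\noindent\emph{Part (a).}
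Put $N_t=nt^{d_1/2}$ and $\delta=N_t^{-1/(d_1+m)}$. We may assume $N_t\ge64\log n$, since otherwise the claim is trivial. In particular, $t\ge n^{-2}$.

We first bound the excess of $\bar\pi=\E\wh\pi\in\Pi(\rho,\mu)$. Realize the data as $Y_2^i=S(Y_1^i,\zeta^i)$, where all the variables $Y_1^i$, $\zeta^i$, $\xi^i$ are independent and $\zeta^i\sim\gamma$. Partition $\Gamma$ into $G\lessapprox r^{-d_1}$ cubes of side at most $r=\sqrt t\,\delta$. Group the indices according to the cube containing $Y_1^i$. Within each group, let $\alpha$ be the permutation of Proposition~\ref{prop:match}. Set $\alpha(i)=i$ if $Y^i_1\notin\Gamma$.

The plan that sends $X^{\alpha(i)}$ to $Y^i$ has relative entropy at most $\log n$ with respect to $\rho_n\otimes\mu_n$. By the optimality of $\wh\pi$,
\begin{equation}\label{eq:comp}
\cE_t(\bar\pi)\le\frac{\eps\log n}t+\frac{d_1r^2}{2t}+\frac1n\sum_i\E\ip{\zeta^i-\xi^{\alpha(i)}}{S(Y_1^i,\zeta^i)}.
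\end{equation}
Indices with $Y_1^i\notin\Gamma$ contribute negligibly. For the others, condition on all the first blocks and on $\zeta^i$. If the nonempty groups have sizes $N_j$, their contribution is at most the expectation of
\[
\frac Ln\sum_jN_j\beta(N_j)\lessapprox\frac1n\sum_jN_j^{1-2/m}\le(G/n)^{2/m}\lessapprox(nr^{d_1})^{-2/m}=\delta^2 .
\]
Thus $\cE_t(\bar\pi)\lessapprox\eps/t+\delta^2$.

Now pass to the coordinates $(x_1/\sqrt t,x_2)$ in both source and target, and let $\upsilon=\sqrt t+\sqrt{\eps/t}+\delta$. In these coordinates, Theorem~\ref{thm:info} and Lemma~\ref{lem:fisher} give
\[
\int|y-\TCB(x)|\dd\bar\pi\lessapprox\upsilon,\qquad\|T_t-\TCB\|_{L^1(\rho)}\lessapprox\sqrt t .
\]
The value $\wh T_{\eps,t}(X^i)$ is the mean of $\wh\pi(\cdot\mid X^i)$. By Jensen's inequality,
\begin{equation}\label{eq:insample}
\E\|\wh T_{\eps,t}-T_t\|_{L^1(\rho_n)}\lessapprox\upsilon .
\end{equation}

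It remains to replace $\rho_n$ by $\rho$. Let $\Lambda$ be the image of $[-L,L]^d$ in the new coordinates. The map $\wh T_{\eps,t}$ is the gradient of a log-sum-exp function. Outside an event of negligible probability, it takes values in $\Lambda$. Also $T_t=\nabla\Phi$ for a convex $\Phi$. The function $\Phi'(x)=\sup_{y\in\Lambda}\{\ip xy-\Phi^*(y)\}$ has subgradients in $\Lambda$, and $\nabla\Phi'=T_t$ almost everywhere on $\{T_t\in\Lambda\}$. Hence $\|\nabla\Phi'-T_t\|_{L^1(\rho)}$ is negligible.

Apply Lemma~\ref{lem:out} with $P=\rho$ to $\wh T_{\eps,t}$ and $\nabla\Phi'$. In its notation,
\[
\ell=2L(32\log n/N_t)^{1/d}\lessapprox\delta,\qquad\lambda\lesssim\log n,\qquad L_i\|\partial_ip\|_{L^1}\le2L\max(\sqrt K,1).
\]
The last product is unchanged by the rescaling, which is why $t$ does not appear. On the exceptional event of the lemma, and outside $\Lambda$, use $|\wh S_{\eps,t}-S|\le2L$. Together with \eqref{eq:insample} and the bound on $T_t-\TCB$, this gives $\E\|\wh S_{\eps,t}-S\|_{L^1(\rho)}\lessapprox\upsilon$.

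For Remark~\ref{rem:indep}, first relabel the independent source points by an optimal matching of the first blocks. The $\xi^i$ remain i.i.d.\ and independent of the data and of the first blocks. The same competitor adds $t^{-1}\E W_2^2((\rho_n)_1,(\mu_n)_1)$ to \eqref{eq:comp} and doubles its second term. The added term is $\lessapprox t^{-1}n^{-2/\max(d_1,4)}$ by \citet[Theorem 1]{FG}. The rest of the proof is unchanged.

\medskip\noindent\emph{Part (b).}
We may assume $nh^{d_1}\ge1$. Write $\wh S=\wh S^{\rm ker}_{h,t}$. Let $p$, $p_h$, $\wh p$ be the densities of $\mu_1$, $\mu_1^h$, $\wh\mu_1$, and let $S^h(w,\cdot)=\nabla\phi_{\nu_w}$.

Since $\E\wh\mu=\mu^h$, the expectation $\bar\pi$ of the plug-in plan couples $\mu_1^h\otimes\gamma$ and $\mu^h$. The plug-in plan costs no more than the conditional Brenier map of $\wh\mu$. So the excess of $\bar\pi$, relative to $\mu^h$, satisfies
\begin{equation}\label{eq:kerex}
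\cE_t(\bar\pi)\le\int\bigl(p_h(w)M(\nu_w)-\E[\wh p(w)M(\wh\mu_w)]\bigr)\dd w .
\end{equation}
Fix $w$, and keep each index $i$ independently with probability $k_h(w-Y_1^i)/k_h(0)$. The number $N$ of kept indices has mean $np_h(w)/k_h(0)$. Given $N$, the kept parameters are i.i.d.\ from $\nu_w$. Let $\nu_{w,N}$ be their empirical measure. Then $\wh p(w)\wh\mu_w=\frac{k_h(0)}n\E[N\nu_{w,N}\mid\text{data}]$, and the concavity of $M$ gives
\[
\wh p(w)M(\wh\mu_w)\ge\tfrac{k_h(0)}n\,\E[NM(\nu_{w,N})\mid\text{data}].
\]
By Proposition~\ref{prop:match} and Jensen's inequality, the integrand in \eqref{eq:kerex} is at most
\[
\tfrac{k_h(0)}n\,L\,\E[N\beta(N)\mathbf 1_{N\ge1}]\lessapprox\min\bigl\{p_h(w),\ (nh^{d_1})^{-2/m}p_h(w)^{1-2/m}\bigr\}.
\]
Use the first bound outside $\Gamma$, where $p_h$ has negligible mass. On $\Gamma$, use the second bound and H\"older's inequality. We obtain $\cE_t(\bar\pi)\lessapprox(nh^{d_1})^{-2/m}$. Since $J(\mu^h)\le K$, Theorem~\ref{thm:info} gives
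\[
\E\|\wh S-S^h\|_{L^1(\wh\mu_1\otimes\gamma)}\lessapprox\sqrt t+(nh^{d_1})^{-1/m}.
\]

Replacing $\wh\mu_1$ by $\mu_1$ costs at most $2L\,\E\|\wh p-p\|_{L^1}$. We have $\E|\wh p-p_h|\le\min\{2p_h,(k_h(0)p_h/n)^{1/2}\}$. Also $\|p_h-p\|_{L^1}\le2H(\mu^h,\mu)\lesssim h$, by Lemma~\ref{lem:fisher}. Hence $\E\|\wh p-p\|_{L^1}\lessapprox h+(nh^{d_1})^{-1/2}$.

Finally we compare $S^h$ with $S$. For $\nu,\nu'\in\cP(B_L)$ with midpoint $\bar\nu$, the bound $\mathrm{KL}\le\chi^2$ shows that $\kl\nu{\bar\nu}$ and $\kl{\nu'}{\bar\nu}$ are at most $H^2(\nu,\nu')$. Thus \eqref{eq:mix} and \eqref{eq:mid} give $\|\nabla\phi_\nu-\nabla\phi_{\nu'}\|_{L^1(\gamma)}\lesssim L\,H(\nu,\nu')$. Moreover,
\[
\int\sqrt{p(w)p_h(w)}\,H^2(\mu_w,\nu_w)\dd w=H^2(\mu,\mu^h)-H^2(\mu_1,\mu_1^h)\lesssim h^2 .
\]
Since $p\le\sqrt{pp_h}+|p-p_h|$, it follows that $\|S^h-S\|_{L^1(\rho)}\lesssim Lh$. Adding the three errors proves (b).

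\medskip\noindent\emph{Part (c).}
For $f\in\cF$ and $x\in\R^{d_1}$,
\[
\int f\dd\mu[x]=\E[k_\sigma(x-U)f(Y_2)],\qquad\E\int f\dd\widetilde\mu[x]=\E[(\mathsf s*k_\sigma)(x-U)f(Y_2)].
\]
The Fourier transform of $\mathsf s$ is $\mathbf 1_\Gamma$, so $\|\mathsf s*k_\sigma-k_\sigma\|_\infty\le\int_{\Gamma^c}e^{-\sigma^2|z|^2/2}\dd z$. The bias is therefore negligible.

At scale $u\le1$, the class $\cF$ restricted to $B_L$ has uniform metric entropy $O((L/u)^{d_2/2})$ \citep{Bro}. Since $|\mathsf s|\le L^{d_1}$, Dudley's entropy bound gives $\E\|\widetilde\mu[x]-\E\widetilde\mu[x]\|_\cF\lessapprox n^{-2/\max(d_2,4)}$ for every $x$. The law $\mu$ is a $\mathsf d$-limit of admissible mixtures, as one sees by approximating the law of $(U,Y_2)$ in $W_1$. Hence
\begin{equation}\label{eq:fit}
\E\,\mathsf d(\wh\mu,\mu)\le2\,\E\,\mathsf d(\widetilde\mu,\mu)+1/n\lessapprox n^{-2/\max(d_2,4)} .
\end{equation}

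Replacing $\xi$ by its projection onto $B_L$ changes $M$ negligibly on $\cP(B_L)$. After this replacement, the dual potential on the target side can be taken convex and $L$-Lipschitz. So $|M(\nu)-M(\nu')|\le L\|\nu-\nu'\|_\cF+1/n$ for $\nu,\nu'\in\cP(B_L)$. By \eqref{eq:mid},
\[
\|\nabla\phi_\nu-\nabla\phi_{\nu'}\|^2_{L^1(\gamma)}\lessapprox\|\nu-\nu'\|_\cF+1/n .
\]
The constant function $1$ belongs to $\cF$. Therefore
\[
|\wh p(x)-p(x)|\le\|\wh\mu[x]-\mu[x]\|_\cF,\qquad p(x)\|\wh\mu_x-\mu_x\|_\cF\le(L+2)\|\wh\mu[x]-\mu[x]\|_\cF .
\]
Let $S_{\wh\mu}(x,\cdot)=\nabla\phi_{\wh\mu_x}$. Since $\mu_1(\Gamma^c)$ is negligible, we conclude that
\[
\|S_{\wh\mu}-S\|^2_{L^1(\rho)}\lessapprox\mathsf d(\wh\mu,\mu)+\tfrac1n,\qquad\|\wh p-p\|_{L^1}=2\int(p-\wh p)_+\le2\,\mathsf d(\wh\mu,\mu)+\tfrac1n .
\]
Finally $J(\wh\mu)\le d_1/\sigma^2$, so Theorem~\ref{thm:info} for $\wh\mu$ gives $\|\wh S^{\rm mix}_t-S_{\wh\mu}\|_{L^1(\wh\mu_1\otimes\gamma)}\lessapprox\sqrt t$. Change the measure to $\rho$ as in part (b), and use \eqref{eq:fit}.
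\end{proof}

\subsection{Lower bounds and the Gaussian case}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a density $p$ on $\R^{d_1}$ that is a positive constant on $[0,1]^{d_1}$ and has $\sqrt p\in C_c^\infty$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{d_1})$ with $|\psi|\le1/4$ whose integral vanishes on every line parallel to the first axis. For $s=1/k$ with $k\in\mathbb N$, and signs $\omega_j$ indexed by $j\in\{0,\dots,k-1\}^{d_1}$, put
\[
q_\omega(x)=\tfrac12+s\sum_j\omega_j\,\psi(x/s-j).
\]
Let $Y_1\sim p$. Let $Y_2=e_1$ with probability $q_\omega(Y_1)$, and $Y_2=0$ otherwise. The two likelihoods are $2q_\omega p$ and $2(1-q_\omega)p$. Since $q_\omega\in[1/4,3/4]$ has bounded gradient, \textbf{(F)} holds uniformly in $s$ and $\omega$. Let $z(q)$ be the upper $q$-quantile of $\cN(0,1)$. Then
\[
S(x)=e_1\mathbf 1\{\ip{x_2}{e_1}>z(q_\omega(x_1))\}.
\]

(a) Changing one sign changes $S$ only over the corresponding cube. The change is a unit vector on a set of $\rho$-measure $\asymp s^{d_1+1}$. The divergence between the laws of the two samples is $O(ns^{d_1+2})$. Choose $s\asymp n^{-1/(d_1+2)}$ so that this divergence is at most $1/2$. Both losses add over the $s^{-d_1}$ cubes, so Assouad's lemma \citep[Section 2.7]{Tsy} gives a risk $\gtrsim s$.

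(b) Fix $\omega$ and write $q=q_\omega$. The maximal correlation of the law with mass $u$ at $e_1$ and $1-u$ at $0$ is $\cI(u)=(2\pi)^{-1/2}e^{-z(u)^2/2}$. This function satisfies $\cI'=z$ and $\cI''=-1/\cI$. Hence $\E\cI(q(X_1))\le\cI(1/2)-cs^2$ and $|\cI'(q)|\le Cs$.

Consider the following coupling of $\rho$ and $\mu$. Set $Y_2=e_1\mathbf 1\{\ip{X_2}{e_1}>0\}$. According to the value of $Y_2$, transport $X_1$ from $p$ to $2qp$ or to $2(1-q)p$, by monotone rearrangement along the first axis. This rearrangement preserves each cube and moves points by at most $s^2/2$. Comparing costs gives
\[
\E\ip{X_2}{T_t^2(X)}\ge\cI(1/2)-s^4/(8t).
\]
Now let $\tilde q(x_1)=\PP(T_t^2(X)=e_1\mid X_1=x_1)$. Then $\E|\tilde q(X_1)-q(X_1)|\le\|T_t^2-S\|_{L^1(\rho)}$. By the concavity of $\cI$,
\[
\E\ip{X_2}{T_t^2(X)}\le\E\cI(\tilde q(X_1))\le\cI(1/2)-cs^2+Cs\|T_t^2-S\|_{L^1(\rho)} .
\]
Choose $s\asymp\sqrt t$ with $s^2\le4ct$. Then $\|T_t^2-S\|_{L^1(\rho)}\ge cs/(2C)$. The two losses agree because $|T_t^2-S|\in\{0,1\}$.

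(c) Take $U=0$ and let $Y_2$ have an arbitrary law $\nu$ on $[0,1]^{d_2}$. Then $\rho$ is known, and $W_1(\wh S_\sharp\rho,\nu)\le\|\wh S-S\|_{L^1(\rho)}$. For $d_2\ge3$, the minimax $W_1$ risk over all laws on the cube is of order $n^{-1/d_2}$; see \citet[Theorem 4.1]{PMK}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $T(x)=a+Bx$ and $T'(x)=a'+B'x$, where $Q_tB$ and $Q_tB'$ are symmetric positive definite and $BB^\top=\Sigma$. The matrix $G=B^{-1}B'=(Q_tB)^{-1}(Q_tB')$ has positive eigenvalues, so $\log\det G\le\tr G-d$. Therefore
\[
2\,\kl{T'_\sharp\rho}{\mu}=|B^{-1}(a'-a)|^2+\|G\|_F^2-d-2\log\det G\ge|B^{-1}(a'-a)|^2+\|G-I\|_F^2 .
\]
Multiplying by $\|B\|^2_{\rm op}=\|\Sigma\|_{\rm op}$ gives
\begin{equation}\label{eq:tal}
\|T'-T\|^2_{L^2(\rho)}\le2\|\Sigma\|_{\rm op}\,\kl{T'_\sharp\rho}{\mu}.
\end{equation}

Take $T=T_t$ and $T'=\wh T_t$, so that $T'_\sharp\rho=\cN(\wh a,\wh\Sigma)$. We have $\E|B^{-1}(\wh a-a)|^2=d/n$ and $\E\|G\|_F^2=d(n-1)/n$. Also $\det(n\Sigma^{-1}\wh\Sigma)$ is a product of independent $\chi^2_{n-j}$ variables, $1\le j\le d$. Since $\E\log\chi_k^2\ge\log k-2/k$,
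\[
2\,\E\,\kl{\cN(\wh a,\wh\Sigma)}\mu=-\sum_{j=1}^d\E\log\frac{\chi^2_{n-j}}n\le\sum_{j=1}^d\frac{j+2}{n-j}\le\frac{d(d+5)}{2(n-d)} .
\]
This proves the first claim.

The second claim follows from the bound $\|T_t-\TCB\|_{L^2(\rho)}^2\le C_\Sigma t^2$ of \citet{BPB}, which \eqref{eq:tal} also gives. Indeed, take $a'=a$ and
\[
B'=\begin{pmatrix}\mathsf L_{11}&t\,\mathsf L_{21}^\top\\ \mathsf L_{21}&\mathsf L_{22}\end{pmatrix}.
\]
For small $t$, the matrix $Q_tB'$ is symmetric positive definite. We have $B'-\mathsf L=O(t)$ and $B'B'^\top=\Sigma+O(t)$, so the right side of \eqref{eq:tal} is $O(t^2)$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}
\begin{lemma}[From the duality gap to the map]\label{lem:gap}
Let $\nu\in\cP(B_R)$, and let $(\xi,V)$ be any random pair with $\xi\sim\gamma$. Then
\[
(\E|V-\nabla\phi_\nu(\xi)|)^2\le4\pi R\sqrt{d_2}\;\E D_\nu(\xi,V).
\]
Consequently, for $\nu,\nu'\in\cP(B_R)$ with midpoint $\bar\nu=(\nu+\nu')/2$,
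\begin{equation}\label{eq:mid}
\|\nabla\phi_\nu-\nabla\phi_{\nu'}\|_{L^1(\gamma)}^2\le16\pi R\sqrt{d_2}\,\bigl(M(\bar\nu)-\tfrac12M(\nu)-\tfrac12M(\nu')\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Write $\phi=\phi_\nu$ and $B(x,v)=\phi(x+v)-\phi(x)-\ip{\nabla\phi(x)}v\ge0$. From $\phi^*(y)\ge\ip{x+v}y-\phi(x+v)$, we get
\[
\ip{y-\nabla\phi(x)}v_+\le D_\nu(x,y)+B(x,v).
\]
Take $(x,y,v)=(\xi,V,sZ)$, with $s>0$ and an independent $Z\sim\gamma$. We have
\[
\E B(\xi,sZ)=\E\phi(\sqrt{1+s^2}\,\xi)-\E\phi(\xi)\le s^2R\sqrt{d_2}/2 .
\]
Hence $s\,\E|V-\nabla\phi(\xi)|/\sqrt{2\pi}\le\E D_\nu(\xi,V)+s^2R\sqrt{d_2}/2$. Optimizing over $s$ proves the first claim.

For \eqref{eq:mid}, apply the first claim to $\bar\nu$, with $V$ equal to $\nabla\phi_\nu(\xi)$ or $\nabla\phi_{\nu'}(\xi)$ according to a fair coin.
\end{proof}

\begin{lemma}[Exponential moments]\label{lem:exp}
If $u$ is $1$-Lipschitz and $\int u\dd\gamma=0$, then $\int e^u\dd\gamma\le1+13\int u^2\dd\gamma$.
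\end{lemma}
\begin{proof}
All integrals are with respect to $\gamma$. Let $A=\{u>2\}$. The inequalities of Chebyshev and Poincar\'e give $\gamma(A)\le\frac14\int u^2\le\frac14$. The function $f=(e^{u/2}-e)_+$ vanishes outside $A$, so $(\int f)^2\le\frac14\int f^2$. On $A$ we have $e^u\le2f^2+2e^2$. By the Poincar\'e inequality,
\[
\tfrac34\int f^2\le\tfrac14\int_Ae^u\le\tfrac12\int f^2+\tfrac{e^2}2\gamma(A).
\]
Thus $\int f^2\le2e^2\gamma(A)$, and $\int_Ae^u\le6e^2\gamma(A)\le\frac32e^2\int u^2$. Outside $A$, we have $e^u-1-u\le1.1\,u^2$. Add the two bounds.
\end{proof}

\begin{lemma}[Out-of-sample comparison]\label{lem:out}
Let $P$ have a density $p\in W^{1,1}(\R^d)$, and let $P_n$ be the empirical measure of $n$ samples. Let $\Lambda$ be an axis-parallel box with sides $L_1,\dots,L_d$ and $P(\Lambda)\ge1/2$. Put
\[
k=32\log n,\qquad\ell=(k|\Lambda|/n)^{1/d},\qquad\lambda=3+\log_2(\max_iL_i/\ell).
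\]
Suppose that $k\le n/2$ and $\ell\le\min_iL_i$. With probability at least $1-\lambda n^{-3}$, the following holds for all convex $\Phi,\Phi'$ on $\R^d$ with subgradients in $\Lambda$. The function $g=|\nabla\Phi-\nabla\Phi'|$, defined with any choice of subgradients, satisfies
\[
\int_\Lambda g\dd P\le2\lambda\int g\dd P_n+C_d\,\ell\Bigl(\lambda+\sum_iL_i\|\partial_ip\|_{L^1}\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: oscillation on a grid.} Let $Q$ be a cube of side $s$ and center $c$. Put
\[
\delta_i(c)=\Phi(c+d\,s\,e_i)+\Phi(c-d\,s\,e_i)-2\Phi(c)\ge0 .
\]
Subtract from $\Phi$ a supporting affine function at $c$. The result is nonnegative, and it is at most $\sum_i\delta_i(c)$ on the convex hull of the points $c\pm d\,s\,e_i$. This hull contains the concentric cube of side $2s$. Hence $\osc_Q\nabla\Phi\le\frac4s\sum_i\delta_i(c)$.

Consider a row of grid cubes in direction $i$. The sum of $\delta_i(c)$ over the row splits into $d$ telescoping sums, each at most $d\,s\,L_i$. So for any weights $w_Q\ge0$,
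\begin{equation}\label{eq:osc}
\sum_Qw_Q\osc_Q\nabla\Phi\le4d^2\sum_iL_i\sum_{\text{rows in direction }i}\ \max_{Q\in\text{row}}w_Q .
\end{equation}

\emph{Step 2: an adaptive partition.} Take nested grids with sides $2^j\ell$, $j\ge0$, anchored at a corner of $\Lambda$. Stop at the first level where one cube contains $\Lambda$. There are at most $\lambda$ levels. Call a cube \emph{heavy} if $P(Q)\ge k/n$. The top cube is heavy, and each level has at most $n$ heavy cubes. By Chernoff's bound, with probability at least $1-\lambda n^{-3}$, every heavy cube satisfies $P(Q)\le2P_n(Q)$. We work on this event.

Assign each $x\in\Lambda$ to the smallest heavy cube containing it. Let $w_Q\le P(Q)$ be the mass assigned to $Q$. On $Q$, the function $g$ exceeds its $P_n$-average over $Q$ by at most $\osc_Qg$. Therefore
\[
\int_\Lambda g\dd P\le2\lambda\int g\dd P_n+\sum_Qw_Q\bigl(\osc_Q\nabla\Phi+\osc_Q\nabla\Phi'\bigr).
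\]
We bound the last sum by \eqref{eq:osc}, one level at a time.

At level $0$, use $w_Q\le P(Q)$ and $\sup_{x_i}p\le\int|\partial_ip|\dd x_i$. The row maxima in direction $i$ then sum to at most $\ell\|\partial_ip\|_{L^1}$.

At a level $j\ge1$, the points assigned to $Q$ lie in children of $Q$ that are not heavy, so $w_Q\le2^dk/n$. At most $\prod_{i'\ne i}(2L_{i'}/\ell)$ rows in direction $i$ meet $\Lambda$. The level thus contributes at most $C_d(k/n)|\Lambda|\ell^{1-d}=C_d\ell$. Summing over the levels completes the proof.
\end{proof}

\end{document}
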